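# A short proof of the χ² limit for testing the number of parameters of a multidimensional MLP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rynkiewicz showed that, for an identifiable multilayer perceptron (MLP) with multidimensional output, the test based on the log-determinant of the residual covariance matrix is asymptotically χ², even for non-Gaussian noise. We give a short and complete proof. It rests on one expansion of the determinant, valid on the whole parameter set, in which we complete the square. No Hessian is computed and no preliminary consistency theorem is needed. The inputs need two moments instead of three.

## 1 Introduction

The data are $n$ independent copies $(Y_t,Z_t)$ of a pair $(Y,Z)\in\mathbb R^d\times\mathbb R^{d'}$. The output $Y$ is regressed on the input $Z$ by an MLP, and the question is whether some given weights vanish.

### 1.1 The model

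We suppose that

$$Y_t=F_{W^0}(Z_t)+\varepsilon_t,\qquad F_W(z)=\beta+\sum_{j=1}^H\alpha_j\,\phi(w_j^Tz+c_j),$$

where $\alpha_j,\beta\in\mathbb R^d$ and $W\in\mathbb R^s$ collects the free weights. The sigmoid $\phi$ is $C^2$ and is bounded together with its first two derivatives. Write $\dot F$ for the $d\times s$ Jacobian matrix of $W\mapsto F_W(Z)$ at $W^0$. The assumptions are the following.

- **(A1)** $E(\varepsilon\mid Z)=0$ and $E(\varepsilon\varepsilon^T\mid Z)=\Gamma_0$, a constant invertible matrix. This covers centered noise with covariance $\Gamma_0$ that is independent of $Z$.
- **(A2)** $W^0$ is an interior point of a compact set $\Theta_s\subset\mathbb R^s$, and no other $W\in\Theta_s$ satisfies $F_W(Z)=F_{W^0}(Z)$ a.s.
- **(A3)** $E\|Z\|^2<\infty$, and $I_0=E(\dot F^T\Gamma_0^{-1}\dot F)$ is invertible.

In (A2), $\Theta_s$ is understood as a set of representatives for the finite symmetry group of the network (see Sussmann, 1992). Conditions for the invertibility of $I_0$ are given by Fukumizu (1996).

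This is the framework of Rynkiewicz (2008a), except that he requires $E\|Z\|^3<\infty$. That paper tacitly uses the smoothness of $\phi$, the independence of $\varepsilon$ and $Z$, the interior position of $W^0$ and the invertibility of $I_0$. They are spelled out in Rynkiewicz (2008c).

### 1.2 Testing the number of parameters

Fix $q<s$. The null hypothesis $H_0$ says that the last $s-q$ weights are zero, that is,

$$W^0\in\Theta_q:=\Theta_s\cap(\mathbb R^q\times\{0\}).$$

Any smaller compact neighborhood of $W^0$ in $\mathbb R^q\times\{0\}$ may equally serve as $\Theta_q$. The cost function and the test statistic are

$$U_n(W)=\ln\det\Big(\frac1n\sum_{t=1}^n(Y_t-F_W(Z_t))(Y_t-F_W(Z_t))^T\Big),\qquad T_n=n\Big(\min_{\Theta_q}U_n-\min_{\Theta_s}U_n\Big).$$

We will see that both minima are almost surely finite for $n$ large, so the value given to $T_n$ otherwise does not matter. The main theorem of Rynkiewicz (2008a) is that $T_n$ converges in law to $\chi^2_{s-q}$ under $H_0$.

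His proof, also given in Rynkiewicz (2008b, 2008c), has four stages. He proves that the minimizer is consistent, and then computes the gradient and Hessian of $U_n$ and their limits. He obtains asymptotic normality by the arguments of Yao (2000), with a Lipschitz bound on the second derivatives of $F_W$. For $T_n$ itself he refers to chapter 16 of van der Vaart (1998). The determinant criterion is older (see Box and Draper, 1965), and its minimizer can also be studied through iterated generalized least squares (see Phillips, 1976, and Gallant, 1987).

We replace these stages by one global expansion and a deterministic minimization. The tools are classical. Reducing a likelihood ratio to squared distances goes back to Chernoff (1954). Locating a minimizer by comparing values and completing the square is the method of Pollard (1984, chapter VII). Convergence of a criterion together with two derivatives is used systematically by Geyer (2012). The bounds (1) and the identity (2) below also appear in Rynkiewicz's proof. Our contribution is the shorter route that these tools give when they are applied to the determinant on the whole of $\Theta_s$.

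## 2 Asymptotic properties of $T_n$

We first standardize the parameter and the noise. Put

$$h=I_0^{1/2}(W-W^0),\qquad e=\Gamma_0^{-1/2}\varepsilon,\qquad g_h=\Gamma_0^{-1/2}(F_W-F_{W^0}).$$

Then $g_0=0$ and $E(ee^T\mid Z)=\mathrm{Id}$. The Jacobian matrix of $h\mapsto g_h(Z)$ at $0$ is $J=\Gamma_0^{-1/2}\dot FI_0^{-1/2}$, so $E(J^TJ)=\mathrm{Id}$.

Let $K_s$ and $K_q$ be the images of $\Theta_s$ and $\Theta_q$ under $W\mapsto h$, and let $B$ be a closed ball containing $K_s$. Each differentiation of the MLP with respect to a weight produces at most one coordinate of $Z$ as a factor. Hence, for $h\in B$ and some constant $C$,

$$\|g_h(Z)\|\le C,\qquad\|\partial_kg_h(Z)\|\le C(1+\|Z\|),\qquad\|\partial_k\partial_lg_h(Z)\|\le C(1+\|Z\|^2).\tag{1}$$

Define

$$M_n(h)=\frac1n\sum_{t=1}^n(e_t-g_h(Z_t))(e_t-g_h(Z_t))^T,\qquad D_n(h)=\det M_n(h).$$

Since $U_n(W)=\ln D_n(h)+\ln\det\Gamma_0$, minimizing $U_n$ amounts to minimizing $D_n$.

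Besides the central limit theorem, we use the uniform law of large numbers (Jennrich, 1969). *If $X,X_1,X_2,\dots$ are i.i.d., $f(x,h)$ is measurable in $x$ and continuous in $h\in B$, and $E\sup_{h\in B}|f(X,h)|<\infty$, then*

$$\sup_{h\in B}\Big|\frac1n\sum_{t=1}^nf(X_t,h)-Ef(X,h)\Big|\xrightarrow{a.s.}0.$$

To see this, let $\omega_\delta(X)$ be the modulus of continuity of $f(X,\cdot)$. The strong law, applied to $\omega_\delta$ and at the points of a finite $\delta$-net, bounds the upper limit by $2E\omega_\delta(X)$. This tends to $0$ with $\delta$ by dominated convergence.

### 2.1 The contrast function

By (A1), the cross terms of $M_n$ are centered, so

$$M(h):=EM_n(h)=\mathrm{Id}+E\big(g_h(Z)g_h(Z)^T\big).\tag{2}$$

Put $D(h)=\det M(h)$. It is continuous on $B$ by dominated convergence.

**Lemma 1.** *On $K_s$ we have $D(h)=1+\kappa(h)\|h\|^2$, where $\kappa$ is continuous and positive and $\kappa(0)=1$. In particular $\nabla D(0)=0$.*

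*Proof.* The last matrix in (2) has eigenvalues $\lambda_i\ge0$ with sum $\tau(h)=E\|g_h(Z)\|^2$. As $D(h)=\prod_i(1+\lambda_i)$,

$$1+\tau(h)\le D(h)\le\exp\tau(h).\tag{3}$$

By (A2), $\tau>0$ on $K_s\setminus\{0\}$, so $\kappa(h)=(D(h)-1)/\|h\|^2$ is continuous and positive there.

When $h\to0$, the ratio $(\|g_h(Z)\|^2-\|Jh\|^2)/\|h\|^2$ tends to $0$, and by (1) it is dominated by a multiple of $1+\|Z\|^2$. Since $E\|Jh\|^2=\|h\|^2$, we get $\tau(h)/\|h\|^2\to1$. Then (3) gives $\kappa(h)\to1$. ∎

### 2.2 Expansion of the determinant

Let $a_n=-\frac12\nabla D_n(0)$. Define $\kappa_n$ on $K_s$ by $\kappa_n(0)=1$ and

$$D_n(h)=D_n(0)-2a_n^Th+\kappa_n(h)\|h\|^2.\tag{4}$$

**Lemma 2.**

1. *Almost surely, $D_n(0)\to1$, $a_n\to0$, and $\kappa_n\to\kappa$ uniformly on $K_s$.*
2. *$\sqrt n\,a_n\xrightarrow{\mathcal D}\mathcal N(0,\mathrm{Id})$.*

*Proof.* By (1), the matrix $(e-g_h(Z))(e-g_h(Z))^T$ and its first two derivatives in $h$ are bounded on $B$ by a multiple of $(1+\|e\|^2)(1+\|Z\|^2)$. Conditioning on $Z$ shows that this variable has finite mean $(1+d)(1+E\|Z\|^2)$. We may therefore differentiate twice under the expectation and apply the uniform law to each entry of each derivative. Thus, almost surely, $M_n\to M$ uniformly on $B$ together with its first two derivatives.

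The determinant is a polynomial in the entries, so $R_n=D_n-D$ tends to $0$ in the same sense. This gives $D_n(0)\to1$ and $a_n\to0$. Subtracting the expansion of Lemma 1 from (4) and using Taylor's inequality, we get

$$|\kappa_n(h)-\kappa(h)|\,\|h\|^2=|R_n(h)-R_n(0)-\nabla R_n(0)^Th|\le\tfrac12\|h\|^2\sup_B\|\nabla^2R_n\|,$$

which completes the proof of the first point.

For the second point, let $J_t$ be the value of $J$ at $Z_t$, and let $J_{tk}$ be its $k$-th column. The matrix

$$\partial_kM_n(0)=-\frac1n\sum_{t=1}^n\big(J_{tk}e_t^T+e_tJ_{tk}^T\big)$$

is an average of i.i.d. centered, square integrable terms, so it is $O_P(n^{-1/2})$. The differential of $\det$ is continuous and equals the trace at $\mathrm{Id}$, and $M_n(0)\to\mathrm{Id}$ a.s. The chain rule therefore gives $\partial_kD_n(0)=\operatorname{tr}\partial_kM_n(0)+o_P(n^{-1/2})$, that is,

$$\sqrt n\,a_n=\frac1{\sqrt n}\sum_{t=1}^nJ_t^Te_t+o_P(1).$$

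The vectors $J_t^Te_t$ are i.i.d. and centered, with covariance $E(J^TJ)=\mathrm{Id}$. The central limit theorem concludes. ∎

### 2.3 Consistency and asymptotic normality

We now minimize (4). The argument is deterministic and treats the full and the restricted model together.

**Lemma 3.** *Let $V$ be a linear subspace of $\mathbb R^s$, and let $K\subset K_s\cap V$ be a compact neighborhood of $0$ in $V$. Let $b_n$ be the orthogonal projection of $a_n$ on $V$, and let $\hat h_n$ minimize $D_n$ on $K$. Then, almost surely,*

$$\hat h_n=b_n+o(\|b_n\|),\qquad\min_KD_n=D_n(0)-\|b_n\|^2+o(\|b_n\|^2).$$

*Proof.* Fix an outcome for which the first point of Lemma 2 holds. Then $b_n\to0$, and for $n$ large we have $b_n\in K$ and $\kappa_n\ge c:=\frac12\min_{K_s}\kappa>0$ on $K_s$. For $h\in K$ we may replace $a_n$ by $b_n$ in (4).

The inequality $D_n(\hat h_n)\le D_n(0)$ gives $c\|\hat h_n\|^2\le2b_n^T\hat h_n$, so $\|\hat h_n\|\le2\|b_n\|/c$. Consequently, along both sequences $h=\hat h_n$ and $h=b_n$, we have $\|h\|=O(\|b_n\|)$ and $\kappa_n(h)\to\kappa(0)=1$. Along both, (4) becomes

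$$D_n(h)=D_n(0)-\|b_n\|^2+\|h-b_n\|^2+o(\|b_n\|^2).$$

The inequality $D_n(\hat h_n)\le D_n(b_n)$ now gives $\|\hat h_n-b_n\|^2=o(\|b_n\|^2)$, and both claims follow. ∎

Let $\hat W_n$ be a measurable minimizer of $U_n$ on $\Theta_s$.

**Theorem 1.** *Under (A1)–(A3), $\hat W_n\to W^0$ almost surely and*

$$\sqrt n\,(\hat W_n-W^0)\xrightarrow{\mathcal D}\mathcal N(0,I_0^{-1}).$$

*Proof.* Lemma 3 with $V=\mathbb R^s$ and $K=K_s$ gives $I_0^{1/2}(\hat W_n-W^0)=a_n+o(\|a_n\|)$ a.s. Apply Lemma 2. ∎

**Remark.** The test does not need the other statements in Theorems 1 and 2 of Rynkiewicz (2008a), but they follow as well.

- Consistency holds without (A3). Take $h=W-W^0$. The uniform convergence of $D_n$ to $D$ uses only the first bound in (1). By (3), $\tau(\hat h_n)\le D(\hat h_n)-D(0)\le2\sup_B|D_n-D|\to0$ a.s. As $\tau$ is continuous and vanishes only at $0$ on the compact set $K_s$, we get $\hat h_n\to0$ a.s.
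- Under (A1)–(A3), $\ln D_n$ converges a.s. with two derivatives to $\ln D(h)=\|h\|^2+o(\|h\|^2)$, and its gradient at $0$ is $-2a_n/D_n(0)$. In the variable $W$, this gives $\nabla^2U_n(W^0)\to2I_0$ a.s. and $\sqrt n\,\nabla U_n(W^0)\xrightarrow{\mathcal D}\mathcal N(0,4I_0)$.

### 2.4 Asymptotic distribution of $T_n$

**Theorem 2.** *Under (A1)–(A3) and $H_0$,*

$$T_n\xrightarrow{\mathcal D}\chi^2_{s-q}.$$

*Proof.* Under $H_0$, the set $K_q$ is a compact neighborhood of $0$ in the $q$-dimensional subspace $I_0^{1/2}(\mathbb R^q\times\{0\})$. Let $P$ be the orthogonal projection on this subspace. Lemma 3, applied to $K_q$ and to $K_s$, gives almost surely

$$\min_{K_q}D_n-\min_{K_s}D_n=\|a_n\|^2-\|Pa_n\|^2+o(\|a_n\|^2)=\|(\mathrm{Id}-P)a_n\|^2+o(\|a_n\|^2).$$

Both minima tend to $1$. By the mean value theorem, replacing them by their logarithms multiplies their difference by $1+o(1)$. Since $n\|a_n\|^2=O_P(1)$, we obtain

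$$T_n=\|(\mathrm{Id}-P)\sqrt n\,a_n\|^2+o_P(1).$$

By Lemma 2, $\sqrt n\,a_n$ converges in law to a standard Gaussian vector. As $\mathrm{Id}-P$ is an orthogonal projection of rank $s-q$, the limit of $T_n$ is $\chi^2_{s-q}$. ∎

## 3 Conclusion

Three observations shorten the proof. The curvature of the contrast function can be read from inequality (3), so no formula for a Hessian is needed. The expansion (4) is controlled on the whole parameter set, so one comparison with $h=0$ gives both consistency and the rate. Finally, comparing values gives the two minima directly, without score equations or partitioned matrices.

The form of the MLP enters only through its smoothness and the bounds (1). Independence of the observations enters only through the strong law and the central limit theorem. The proof therefore also covers stationary ergodic series, provided (A1) holds conditionally on $Z_t$ and the past observations. One then uses the ergodic theorem and the central limit theorem for stationary, ergodic, square integrable martingale differences (Billingsley, 1961).
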